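# Which Theories Can Triggers Decide? Exact Answers for CDCL with Negative Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch and Miner model an SMT solver without theory solvers as a CDCL solver that decides atoms false and instantiates clauses through literal triggers. We determine which theories this solver can decide from a finite set of axioms, when the axioms may use auxiliary symbols. Let $\mathcal T$ be a theory over a finite signature, and let $\mathrm{Conj}(\mathcal T)$ be its satisfiability problem for conjunctions of ground literals. There are axioms on which the solver halts with the right answer, for every ground clause set and every order of instantiation, if and only if $\mathrm{Conj}(\mathcal T)$ is decidable. Under breadth-first instantiation, the axioms can be chosen to decide conjunctions in polynomial time if and only if $\mathrm{Conj}(\mathcal T)\in\mathsf P$, and with polynomially many instances if and only if $\mathrm{Conj}(\mathcal T)\in\mathsf P^{\mathsf{NP}}$. If $\mathrm{Conj}(\mathcal T)\in\mathsf{NP}$, polynomially many breadth-first instances suffice for all ground clause sets. The axioms come from one construction, which compiles a clause-generating algorithm into triggers.

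## 1 Introduction

An SMT solver handles a theory in one of two ways. Either it contains a decision procedure for the theory, or the user supplies quantified axioms, which are instantiated when their *triggers* match the current ground model [9]. The second way needs no change to the solver, but it usually gives no guarantee. Instantiation may run forever, and when it stops, the ground model may not extend to a model of the theory.

Lynch and Miner [15] give sufficient conditions for such a guarantee. They ask that the axioms be saturated under Resolution and that the triggers be the selected literals. With conditions on the ordering they obtain termination, and for Horn or two-literal clauses they obtain polynomial time. They ask what can be done for theories that cannot be saturated. Behind this lies a general question: which decision procedures can be replaced by axioms with triggers, and at what cost?

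We answer this question for their solver. The main difficulty is the cost. An algorithm reads a string, while triggers see an unordered set of literals through patterns of fixed size.

**Example 1.** One can try to collect the input atoms in a list, using an axiom that says

$$\text{if } L \text{ is a list and the atom } X \text{ is not in } L, \text{ then } X:L \text{ is a list.}$$

On $n$ atoms this builds $n!$ complete lists. Fixing an order and allowing only increasing lists still gives $2^n$ lists. To keep just one, the axioms must choose among atoms that look alike. That choice must not affect the refutation, or else the SAT solver will undo it and try the others.

Our solution uses two features of the solver in [15]. Its triggers are sensitive to the sign of a literal, and its decisions always make an atom false.

**Example 2.** Consider the ground clauses

$$wait(a)\vee wait(b),\qquad wait(a)\vee wait(c),\qquad wait(b)\vee wait(c).$$

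Whichever atom is decided first, exactly one of the three ends up false. So the SAT solver elects an element. Now consider the unit axiom $tick(X)$, with itself as its trigger. When an unconstrained atom $tick(t)$ first appears, the solver makes it false. This triggers the axiom, and the atom stays true from then on. So there is one moment at which the result of an election can be recorded. All these clauses hold when $wait$ and $tick$ are true everywhere, so they put no logical constraint on the input.

Call a finite set of axioms with triggers a *trigger procedure* for $\mathcal T$ if it is sound for $\mathcal T$ and the solver always halts on it with a correct answer. This must hold for every ground clause set, every choice of decision atoms and every order of instantiation. Auxiliary symbols are allowed. Instantiation is *breadth-first* if the solver repeatedly finds a ground model and adds all instances that this model triggers. For a theory over a finite signature we prove the following.

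1. $\mathcal T$ has a trigger procedure if and only if $\mathrm{Conj}(\mathcal T)$ is decidable (Theorem 2).
2. It has one that decides conjunctions in polynomial time under breadth-first instantiation if and only if $\mathrm{Conj}(\mathcal T)\in\mathsf P$ (Theorem 3).
3. It has one that needs only polynomially many breadth-first instances on conjunctions if and only if $\mathrm{Conj}(\mathcal T)\in\mathsf P^{\mathsf{NP}}$ (Theorem 4).
4. If $\mathrm{Conj}(\mathcal T)\in\mathsf{NP}$, it has one that needs only polynomially many breadth-first instances on all ground clause sets (Theorem 5).
5. Any given theory solver can be compiled into a trigger procedure. Suppose that instantiation is breadth-first and that the SAT solver changes the input atoms only when it must. Then the procedure performs a run of lazy SMT with that theory solver, with polynomial overhead in instances per theory call (Theorem 6).

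For example, one finite set of clauses lets this solver decide conjunctions of linear real arithmetic in polynomial time under breadth-first instantiation. Another decides all ground clause sets of linear integer arithmetic with polynomially many breadth-first instances. The solver has no built-in arithmetic or equality. The axioms are compiled from an algorithm, and we do not claim that they are saturated or that they are fast in practice.

Section 2 contains the definitions. Section 3 describes the solver and the axioms, and Section 4 proves soundness, termination and completeness. Section 5 derives the five results. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

We write variables with capital letters and $\bar L$ for the complement of a literal $L$. Ground clauses are sets of literals. A model of a set of ground clauses is *minimal* if no other model makes a proper subset of its true atoms true.

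Fix a finite signature $\Sigma$ whose predicates have positive arity. A *theory* $\mathcal T$ is a nonempty class of $\Sigma$-structures. Equality may be one of the predicates, but the solver treats it like any other. An *input* is a finite set $F$ of ground clauses over $\Sigma$ and an infinite supply of *free constants*. Its size $m$ is its number of symbol occurrences. It is *$\mathcal T$-satisfiable* if it holds in a structure of $\mathcal T$ for some values of the free constants. A *conjunction* is an input of unit clauses, and $\mathrm{Conj}(\mathcal T)$ is the set of $\mathcal T$-satisfiable conjunctions. We ignore the trivial inputs that contain no atom.

A *shape* is a nonempty list $\sigma=(B_1,\dots,B_n)$ of $\Sigma$-atoms, with variables but without free constants. It is written as a string in prefix notation, with variable indices in unary. An assignment $\alpha\in\{0,1\}^n$ is *consistent* for $\sigma$ if some structure of $\mathcal T$ and some values of the variables give each $B_i$ the truth value $\alpha_i$. Testing consistency is the problem $\mathrm{Conj}(\mathcal T)$ in another notation.

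The algorithms that we compile produce propositional clauses on demand. These clauses use *input variables* $a_1,\dots,a_n$, which stand for the atoms of a shape, and *auxiliary variables* $z_u$, where $u$ is a bit string. A *job* is either the symbol $root$ or a literal $z_u$ or $\neg z_u$. The root job is always run. Any other job is run when its literal becomes true.

**Definition 1.** A *generator* for $\mathcal T$ is a multitape Turing machine $\Gamma$ that maps each shape $\sigma$ and job $j$ to a finite list $\Gamma(\sigma,j)$ of clauses with one to four literals. For a set $J$ of jobs, let $\Gamma(\sigma,J)$ be the set of all clauses in their lists. We require the following for each $\sigma$.

- **(C1)** Only finitely many variables occur in the lists of all jobs together.
- **(C2)** Every consistent $\alpha$ extends to a model of all these lists.
- **(C3)** Let $J$ contain $root$. Let $\beta$ be a model of $\Gamma(\sigma,J)$, defined on the $a_i$ and on the auxiliary variables occurring there. Suppose that $\beta$ is minimal among the models with the same values on the $a_i$, and that every auxiliary literal true in $\beta$ belongs to $J$. Then the values of the $a_i$ are consistent.

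We write $\tau(\sigma,j)$ for the running time of $\Gamma$. We assume that $\Gamma$ reads all its input and writes the index of $a_i$ in unary.

Next we represent computation by terms. All symbols introduced from now on are new. Lists are built from $nil$ and a binary symbol ":", tuples are written $\langle\cdots\rangle$, and strings are lists of constants. We use a binary predicate $z$. For each predicate $P$ in $\Sigma\cup\{z\}$ there is a function symbol $\hat P$, and the *code* of an atom $P(\vec t)$ is the term $\hat P(\vec t)$. Literals are coded with unary symbols $pos$ and $neg$. The code $\ulcorner C\urcorner$ of a clause is the list of the codes of its literals. Jobs are coded as $root$, $pos(u)$ and $neg(u)$.

A *program* has finitely many *states*, which are unary predicates, and finitely many *transitions* $q(\pi)\to q'(\rho)$ with $Vars(\rho)\subseteq Vars(\pi)$. No two left sides have a common instance. A state $q$ may also have a *default* $q'$, which permits a step from $q(t)$ to $q'(t)$. In the *exact* run, the default is taken only if no transition matches. In a *loose* run, it may be taken at any time. The ground atoms on a run are its *configurations*.

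**Lemma 1.** There is a program, the *parser*, with an initial state $parse$ and a final state $env$, such that the following hold for every ground term $\ell$.

1. Only finitely many configurations lie on loose runs from $parse(\ell)$.
2. If a loose run reaches $env(e)$, then $\ell$ is a list of codes of atoms $A_1,\dots,A_n$ with predicates in $\Sigma$. Moreover $e=\langle\ell,\sigma\rangle$, where $\sigma$ is a shape and $\sigma\theta=(A_1,\dots,A_n)$ for some substitution $\theta$.
3. If $\ell$ lists the atoms of an input of size $m$ once each, the exact run reaches $env$ in $O(m^2)$ steps, and $\theta$ maps distinct variables to distinct free constants.

The parser and the proof are in Appendix A. The point of item 2 is that a wrongly taken default only makes the shape more general.

**Lemma 2.** For each generator $\Gamma$ there is a program without defaults, the *emitter*, with an initial state $run$ and a state $out$, which behaves as follows. Let $e=\langle\ell,\sigma\rangle$ be as in Lemma 1(2), and start from $run(\langle e,j\rangle)$.

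1. If the ground term $j$ does not code a job, the run stops without reaching $out$.
2. Otherwise it reaches $out(K)$ in $O(\tau(\sigma,j))$ steps. Here $K$ codes the list $\Gamma(\sigma,j)$, with $a_i$ replaced by $A_i$ and $z_u$ replaced by $z(e,u)$.

The only transition from $out$ is $out(C:K)\to out(K)$.

*Proof.* The program first checks that $j$ codes a job and copies $\sigma$ and $j$ to the input tape. A tape is a pair of lists, so each step of $\Gamma$ is one transition. The program then reads the output from right to left and builds $K$. It finds $A_i$ by walking down $\ell$ while it reads the unary index $i$, so this phase is linear in the length of the output. ∎

## 3 Inference System

Let $S$ be a finite set of clauses. Each non-ground clause $C\in S$ has a set $Trig(C)$ of its literals that contains all its variables. A ground instance $C\theta$ is *triggered* by a set $M$ of literals if $\bar L\theta\in M$ for all $L\in Trig(C)$. It is *new* if it has not been added before.

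A state of the solver consists of a set $G$ of ground clauses, a set of learned clauses, and a sequence $M$ of literals called the *trail*. Initially $G$ consists of the input and the ground clauses of $S$, and the other two components are empty. Below, "clause" means a member of $G$ or a learned clause. A clause is *unit* under $M$ if one of its literals is undefined and all the others are false.

**Propagate.** If a clause is unit under $M$, append its undefined literal.

**Decide.** If no clause is unit or false, append $\neg A$ as a *decision*, for any undefined atom $A$ of $G$.

**Learn.** If a clause is false and $M$ contains a decision, learn a clause and backjump as usual in CDCL.

**Fail.** If a clause is false and $M$ contains no decision, return UNSAT.

**Instantiate.** Add one or more new triggered instances to $G$. Then cut $M$ back to any prefix in which no clause is unit or false under the literals that precede a decision.

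**Succeed.** If $M$ is a total model of $G$ and triggers no new instance, return (SAT, $M$).

This is the solver of [15, Section 5], with two standard conventions made explicit: only atoms of $G$ are decided, and a conflict without decisions is final. We also let Instantiate add several instances at once.

We use only the standard properties of Learn [17]. Learned clauses follow from $G$ and contain only atoms of $G$. For fixed $G$, the first four rules stop with UNSAT or with a total model. A *derivation* is a maximal sequence of steps.

**Definition 2.** $S$ is a *trigger procedure* for $\mathcal T$ if the following hold for every input $F$.

1. If $F$ is $\mathcal T$-satisfiable, then $S\cup F$ is satisfiable in first-order logic without equality.
2. Every derivation from $F$ is finite.
3. If a derivation returns (SAT, $M$), then the literals of $M$ on the atoms of $F$ are $\mathcal T$-satisfiable.

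It follows that every derivation returns the right answer, and that $S\cup F$ is satisfiable exactly when $F$ is $\mathcal T$-satisfiable.

The effect of negative decisions is well known (see [7]).

**Lemma 3.** If the trail $M$ is a total model of $G$, then it is a minimal model of $G$. In particular, each true atom is the only true literal of some clause of $G$. If $M$ was built from the empty trail by always deciding the first undefined atom in a fixed order, then it is the lexicographically least model.

*Proof.* Let $N$ be a model of $G$ whose true atoms are all true in $M$. Then $N$ satisfies every decision. By induction along the trail it satisfies every propagated literal, so $N=M$. Hence making a single true atom false falsifies a clause of $G$, which gives the second claim.

For the last claim, suppose that a model $N$ first differs from $M$ at an atom $A$ that is true in $M$ and false in $N$. The decisions before $A$ on the trail are on atoms earlier than $A$ in the order. So $N$ satisfies them, and hence satisfies $A$, a contradiction. ∎

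We say that a clause *supports* its only true literal.

We now define the axiom set $S_\Gamma$ for a generator $\Gamma$. It contains a ground unit clause $top$ and three kinds of non-ground clauses.

- A *rule* $B_1,\dots,B_k\to C$ is the clause $\neg B_1\vee\dots\vee\neg B_k\vee C$ with triggers $\neg B_1,\dots,\neg B_k$. It fires when its *body* $B_1,\dots,B_k$ is true. We call $C$ its *head*.
- A *probe* $L_1,\dots,L_k\leadsto B$ is the clause $\bar L_1\vee\dots\vee\bar L_k\vee B\vee top$ with triggers $\bar L_1,\dots,\bar L_k$. It fires when the literals $L_i$ are true. Its only effect is that $B$ occurs in $G$. Since $top$ is true, a probe supports no other atom.
- A *latch* is a positive unit clause that is its own trigger. It fires when an instance of it is false.

We write $B\Rightarrow B'$ for a chain of four rules $B\to d_1(\vec X)$, $d_1(\vec X)\to d_2(\vec X)$, $d_2(\vec X)\to d_3(\vec X)$ and $d_3(\vec X)\to B'$. Here $\vec X$ lists the variables of $B$, and the *delay predicates* $d_i$ are new for each chain.

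The latches of $S_\Gamma$ are

$$same(X,X),\quad \mathit{diff}(X,Y),\quad list(L),\quad tick(L),\quad full(L),\quad job(E,U),\quad miss_q(C),$$

with one $miss_q$ for each state $q$ that has a default.

The first group of axioms finds the input atoms and tells them apart. Axiom (1) is included for every predicate $P$ of $\Sigma$.

$$\begin{array}{rl}
(1)& P(\vec X)\leadsto same(\hat P(\vec X),\hat P(\vec X)),\qquad \neg P(\vec X)\leadsto same(\hat P(\vec X),\hat P(\vec X))\\
(2)& same(X,X),\ same(Y,Y)\leadsto same(X,Y)\\
(3)& same(X,X),\ \neg same(X,Y)\leadsto \mathit{diff}(X,Y)
\end{array}$$

The second group puts them in a list. The atom $cand(L,X)$ says that $X$ is a candidate for extending $L$, and $ext(L)$ says that $L$ has been extended.

$$\begin{array}{rl}
(4)& same(X,X)\Rightarrow list(nil)\\
(5)& list(nil),\ same(X,X)\to cand(nil,X)\\
(6)& list(X:L),\ cand(L,Y),\ \mathit{diff}(X,Y)\to cand(X:L,\,Y)\\
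(7)& cand(L,X),\ cand(L,Y),\ \mathit{diff}(X,Y)\to wait(L,X)\vee wait(L,Y)\\
(8)& cand(L,X)\leadsto wait(L,X),\qquad cand(L,X)\leadsto tick(L)\\
(9)& \neg tick(L),\ \neg wait(L,X)\leadsto list(X:L)\\
(10)& list(X:L)\to ext(L)\\
(11)& list(L)\Rightarrow late(L),\qquad late(L)\leadsto ext(L)\\
(12)& cand(L,X),\ \neg ext(L)\leadsto list(X:L)\\
(13)& \neg ext(L)\leadsto full(L)
\end{array}$$

Axioms (7)–(9) are the election of Example 2. Under an arbitrary order of instantiation, the election can miss its moment and choose nobody. Axiom (12) then extends the list by all candidates. This fallback gives completeness, and the delay in (11) ensures that it never fires under breadth-first instantiation.

The third group runs the two programs, which have disjoint states. Every transition of the parser and of the emitter is included as a rule. We also include the following.

$$\begin{array}{rl}
(14)& full(L)\to parse(L)\\
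(15)& q(\pi)\to hit_q(\pi),\qquad q(C)\leadsto hit_q(C),\\
& \neg hit_q(C)\leadsto miss_q(C),\qquad q(C),\ miss_q(C)\to q'(C)\\
(16)& env(E)\leadsto job(E,root),\\
& z(E,U)\leadsto job(E,pos(U)),\qquad \neg z(E,U)\leadsto job(E,neg(U))\\
(17)& env(E),\ job(E,U)\to run(\langle E,U\rangle)\\
(18)& out(\ulcorner C\urcorner:K)\to C
\end{array}$$

Axioms (15) are included for each state $q$ with default $q'$ and each left side $q(\pi)$ of a transition. Axiom (18) is included for each sequence $C$ of one to four literals over $\Sigma\cup\{z\}$ whose arguments are pairwise distinct variables. Up to renaming there are finitely many of these, so $S_\Gamma$ is finite.

## 4 Completeness Proof

In this section $F$ is any input, and derivations are unrestricted. We first show that the axioms are sound.

**Lemma 4.** If $F$ is $\mathcal T$-satisfiable, then $S_\Gamma\cup F$ is satisfiable.

*Proof.* Take a structure of $\mathcal T$ that satisfies $F$, and interpret all the remaining function symbols in it arbitrarily. We define a Herbrand interpretation on all ground terms.

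An atom with a predicate in $\Sigma$ gets its value from this structure. A parser configuration is true if it lies on a loose run from $parse(\ell)$ for some ground term $\ell$.

Suppose that $env(e)$ is true. By Lemma 1(2), $e=\langle\ell,\sigma\rangle$ and the atoms coded in $\ell$ form an instance of $\sigma$. Their truth values are therefore consistent for $\sigma$. Extend these values by (C2), and give $z(e,u)$ the value of $z_u$.

An emitter configuration is true if it lies on the run from $run(\langle e,j\rangle)$ for some true $env(e)$ and some ground term $j$. All atoms not yet given a value are true.

This satisfies $F$ and $top$, and hence all probes. It satisfies all latches, and every rule whose head has a predicate that is true everywhere. The transitions, the last rule of (15), and rules (14) and (17) hold by the definition of runs. Finally, if the body of an instance of (18) is true, then by Lemma 2 its head is a translated clause of some $\Gamma(\sigma,j)$. That clause is true by the choice of the values $z(e,u)$. ∎

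Let $I$ be the set of codes of the atoms of $F$. A list is *proper* if its entries are distinct members of $I$. It is *complete* if it is proper and contains all of $I$.

**Lemma 5.** Every derivation from $F$ is finite, and only proper lists occur as arguments of $list$.

*Proof.* Let $\mathcal U$ be the set of the following atoms, where $b,c$ range over $I$ and $\ell$ ranges over proper lists.

- The atoms of $F$, and $top$.
- $same(b,c)$, the delay atoms of (4) on $b$, and $\mathit{diff}(b,c)$ for $b\ne c$.
- The atoms $list$, $tick$, $late$, $ext$ and $full$ on $\ell$, and the delay atoms of (11) on $\ell$.
- $cand(\ell,b)$ and $wait(\ell,b)$, when $b$ is not in $\ell$.
- Each configuration $q(t)$ on a loose run from $parse(\ell)$, together with $hit_q(t)$ and $miss_q(t)$ if $q$ has a default.
- For each $env(\langle\ell,\sigma\rangle)$ among these, with $e=\langle\ell,\sigma\rangle$: the atoms $z(e,u)$ for the variables $z_u$ allowed by (C1); the atoms $job(e,j)$, where $j$ is $root$ or a literal on these variables; and the configurations on the runs of these jobs.

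This set is finite by Lemmas 1 and 2 and (C1).

Suppose that all atoms of $G$ lie in $\mathcal U$. Then so do all atoms of any triggered instance. For (3), the literals $same(b,b)$ and $\neg same(b,c)$ are both on the trail, so $b\neq c$. For (6), the list $b:\ell$ is proper, $c$ is not in $\ell$, and $b\ne c$, so $c$ is not in $b:\ell$. For (9) and (12), the atom $wait(\ell,b)$ or $cand(\ell,b)$ shows that $b:\ell$ is proper. For (18), the head contains only atoms of $F$ and listed atoms $z(e,u)$. The other cases follow directly from the definition of $\mathcal U$.

So all atoms of $G$ stay in $\mathcal U$. An instance of an axiom is determined by its trigger atoms, and hence Instantiate is applied finitely often. After its last application, CDCL terminates. ∎

**Theorem 1.** If $\Gamma$ is a generator for $\mathcal T$, then $S_\Gamma$ is a trigger procedure for $\mathcal T$.

*Proof.* By Lemmas 4 and 5, it remains to consider a final state (SAT, $M$). Every instance triggered by $M$ is in $G$ and is true. Therefore rules with true bodies have true heads, and probes with true premises have made their atoms occur in $G$. Also, every atom of $G$ that is an instance of a latch is true.

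*A complete list exists.* By (1), $same(b,b)$ is true for all $b\in I$. For $b\ne c$, the atom $same(b,c)$ occurs in $G$ by (2). It occurs positively only in probes, so it is false by Lemma 3. Hence $\mathit{diff}(b,c)$ is true by (3). By (4), $list(nil)$ is true.

Choose a longest list $\ell$ such that $list$ is true of every suffix of $\ell$, including $\ell$ itself. It is proper by Lemma 5. Induction on its suffixes, using (5) and (6), shows that $cand(\ell,b)$ is true for every $b\in I$ that is not in $\ell$.

By (11), $ext(\ell)$ occurs in $G$. If it were true, it would be supported by an instance of (10). Then some $list(b:\ell)$ would be true, contrary to the choice of $\ell$. So $ext(\ell)$ is false. If some $b\in I$ were missing from $\ell$, then (12) would make $list(b:\ell)$ true, which gives the same contradiction. Thus $\ell$ is complete, and $full(\ell)$ is true by (13).

*The list is parsed.* We show by induction that every configuration on the exact run from $parse(\ell)$ is true. The first is true by (14). A step by a transition preserves truth. Suppose that $q(t)$ is true, that no transition matches it, and that $q$ has default $q'$. Then $hit_q(t)$ occurs in $G$, but no clause can support it. So it is false, and (15) makes $miss_q(t)$ and $q'(t)$ true.

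Hence $env(e)$ is true for some $e=\langle\ell,\sigma\rangle$, where $\sigma$ is the list of atoms of $F$ with the free constants renamed to distinct variables.

*The assignment is consistent.* Identify $a_i$ with the $i$-th atom of $\ell$, and $z_u$ with $z(e,u)$. Let $J$ be the set of jobs $j$ such that $job(e,j)$ occurs in $G$. It contains $root$ by (16). For $j\in J$ the atom $job(e,j)$ is true, so the whole run of $j$ is true. Therefore every clause of $\Gamma(\sigma,J)$ is the head of an instance of (18) in $G$ and is true in $M$.

Conversely, consider an instance of (18) in $G$ that contains an atom $z(e,u)$. An emitter configuration first enters $G$ as the head of a transition or of (17), whose body is already in $G$. Tracing back, the body of our instance lies on the run from some $run(\langle e',j\rangle)$ with $job(e',j)$ in $G$. Since its head contains $z(e,u)$, we have $e'=e$. So its head belongs to $\Gamma(\sigma,J)$. The only other clauses that contain atoms $z(e,u)$ are probes.

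Let $\beta$ be the restriction of $M$ to the $a_i$ and the auxiliary variables of $\Gamma(\sigma,J)$. A smaller model of $\Gamma(\sigma,J)$ with the same values on the $a_i$ would yield a smaller model of $G$, contrary to Lemma 3. By (16), every auxiliary literal true in $\beta$ belongs to $J$. So (C3) applies, and the values that $M$ gives to the atoms of $F$ are $\mathcal T$-satisfiable. ∎

## 5 Decision Procedure and Complexity Results

A derivation is *breadth-first* if Instantiate is applied only when the trail is a total model, and then adds all new triggered instances. This is the usual organization of instantiation into rounds [19]. We write $G_r$ for the set $G$ during round $r\ge1$, and $M_r$ for the total model that ends the round, if there is one. The instances triggered by $M_r$ *fire in round $r$* and belong to $G_{r+1}$. The choice of decision atoms, the learned clauses and the amount of backtracking remain arbitrary.

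The next three lemmas concern a breadth-first derivation for $S_\Gamma$, for as long as it lasts. A *control atom* is an atom whose predicate is not $wait$, not $z$, and not in $\Sigma$. The body of every rule consists of control atoms.

**Lemma 6.** The body of every rule instance in $G_r$ follows from $G_r$ by unit propagation. A control atom is true in $M_r$ if and only if it is a unit clause of $G_r$ or the head of a rule instance in $G_r$. In that case it follows by unit propagation, and it is true in all later rounds.

*Proof.* We use induction on $r$. The body of a rule instance in $G_r$ was true in an earlier round, so it follows by unit propagation. Hence so does a head that is a control atom. Conversely, a true control atom other than $top$ has a supporting clause, which cannot be a probe. That clause is an instance of a latch or a rule. ∎

So a rule with a control head that fires in round $r$ makes its head true from round $r+1$. Suppose that a latched atom is first introduced by probes that fire in round $r$. Then it is false in round $r+1$ and true from round $r+2$.

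**Lemma 7.** The atoms with predicate $list$ that occur in the derivation are on suffixes of a single complete list. The parser is started only on that list, and only its exact run occurs.

*Proof.* The atoms $same(b,b)$ are false in round 2 and true from round 3. For $b\ne c$, the atom $same(b,c)$ appears in round 4 and is false. So $\mathit{diff}(b,c)$ is true from round 6. By (4), $list(nil)$ is first true in round 7.

An atom $list(b:\ell)$ can be introduced only by (9) or (12), and only after $list(\ell)$ has become true. We proceed by induction on the length of $\ell$. Suppose that $list(\ell)$ is first true in round $r\geq7$. By (5) or (6), the atoms $cand(\ell,b)$ for all $b\in I$ outside $\ell$ are first true together in round $r+1$. By (11), $late(\ell)$ is first true in round $r+4$, and the probe for $ext(\ell)$ fires in that round.

Suppose that $\ell$ is not complete. Then (7) and (8) fire in round $r+1$. In round $r+2$ the atom $tick(\ell)$ is false. By (7), at most one of the atoms $wait(\ell,b)$ is false. They cannot all be true, because each instance of (7) would then have two true literals and none of these atoms would be supported. So exactly one of them, say $wait(\ell,b)$, is false, and (9) fires for this $b$ alone. From round $r+3$ on, $tick(\ell)$ is true, so (9) never fires for $\ell$ again.

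The atom $list(b:\ell)$ is false in round $r+3$ and true from round $r+4$. Thus (10) fires in round $r+4$, together with the probe for $ext(\ell)$. So $ext(\ell)$ is true from its first appearance, and neither (12) nor (13) ever fires for $\ell$.

If $\ell$ is complete, it has no candidates and is never extended. Then $ext(\ell)$ is false in round $r+5$, and (13) and (14) start the parser.

Finally, let $q(t)$ be a true parser configuration such that $q$ has a default and a transition matches $q(t)$. The first rule and the first probe of (15) fire in the same round. So $hit_q(t)$ is true from its first appearance, and the default is never taken. ∎

By Lemma 7, at most one atom $env(e)$ occurs. Write $e=\langle\ell,\sigma\rangle$, and identify variables with atoms as in Theorem 1. A job $j$ is *started* when $job(e,j)$ occurs in $G$. A clause is *emitted* when it is the head of an instance of (18) in $G$.

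**Lemma 8.** The following hold.

1. A job is started only if it is $root$ or its literal was true in an earlier round. The emitted clauses are a union of initial segments of the lists of started jobs.
2. $M_r$ is a model of $F$ and the emitted clauses. It is minimal on the auxiliary variables, given its values on the $a_i$.
3. An assignment to the $a_i$ extends to a model of $G_r$ if and only if it extends to a model of $F$ and the emitted clauses.
4. The derivation creates $O\big(m^3+\sum_j\tau(\sigma,j)\big)$ instances, where $j$ ranges over the started jobs.

*Proof.* The first claim of item 1 follows from (16). By Lemma 6, a true configuration $out(K)$ is reached along the run of a started job whose earlier configurations were true in earlier rounds. Their clauses have already been emitted, which gives the second claim.

By Lemma 6, the bodies of the instances of (18) are true in every model of $G_r$. Apart from these instances, atoms $z(e,u)$ occur only in probes. So item 2 follows from Lemma 3. For item 3, note that every clause other than those of $F$ and the instances of (18) is satisfied by making all control atoms and all $wait$ atoms true.

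For item 4, let $n\le m$ be the number of atoms of $F$. Axioms (1)–(4) have $O(n^2)$ instances. Axioms (5)–(13) have $O(n^2)$ instances for each of the $n+1$ lists. Each configuration of either program, and each started job, accounts for $O(1)$ further instances. There is at most one instance of a latch for each atom. Now apply Lemmas 1 and 2. ∎

It remains to choose generators. Most of ours begin by reading the current assignment. They use auxiliary variables $h_w$ for bit strings $w$ of length at most $n$. The root job outputs the unit clause $h_\varepsilon$. For $|w|=i<n$, the job $h_w$ outputs

$$\neg h_w\vee\neg a_{i+1}\vee h_{w1},\qquad \neg h_w\vee a_{i+1}\vee h_{w0}.$$

The jobs $h_\alpha$ with $|\alpha|=n$ are the *leaves*, and we specify them in each case. Jobs that we do not mention output the empty list. No other clause will contain a variable $h_w$ positively. We use three facts.

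- **(H1)** For any $\alpha$, these clauses are satisfied by making $h_w$ true exactly for the prefixes $w$ of $\alpha$.
- **(H2)** In the situation of (C3), if $\beta$ gives the values $\alpha$ to the $a_i$, then $h_\alpha$ is true and belongs to $J$.
- **(H3)** In a breadth-first derivation, suppose that $h_w$ is true in $M_r$. Then $w$ is a prefix of the assignment that $M_r$ gives to the $a_i$. Moreover, $h_w$ follows from that assignment and the emitted clauses by unit propagation.

Fact (H1) is immediate. Fact (H2) follows by induction on the prefixes of $\alpha$. Fact (H3) follows by induction on $w$, using the clause that supports $h_w$.

**Theorem 2.** A theory $\mathcal T$ over a finite signature has a trigger procedure if and only if $\mathrm{Conj}(\mathcal T)$ is decidable.

*Proof.* Running a trigger procedure decides $\mathrm{Conj}(\mathcal T)$. Conversely, let the leaf $h_\alpha$ test $\alpha$ and output the unit clause $\neg h_\alpha$ if $\alpha$ is inconsistent. Condition (C1) is clear, (C2) follows from (H1), and (C3) follows from (H2). Apply Theorem 1. ∎

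For time bounds, we store terms with shared subterms. Since the axiom set is fixed, each instance adds a bounded number of nodes. So a derivation with polynomially many steps and instances can be carried out in polynomial time, apart from any time spent on its heuristic choices.

**Theorem 3.** The following are equivalent for a theory $\mathcal T$ over a finite signature.

1. $\mathrm{Conj}(\mathcal T)\in\mathsf P$.
2. $\mathcal T$ has a trigger procedure for which every breadth-first derivation from a conjunction has polynomially many steps and instances.

*Proof.* Item 2 implies item 1 by the preceding remark. For the converse, use the generator of Theorem 2 with a polynomial-time test.

A conjunction $F$ fixes the assignment $\alpha$ to the $a_i$. By (H3), the only started jobs with nonempty lists are $root$ and the $h_w$ for prefixes $w$ of $\alpha$. They mention at most $2n+1$ auxiliary variables. So $O(n)$ jobs are started, and by Lemma 8 the number of instances is polynomial.

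We claim that Learn is never applied. Otherwise, consider its first application, and let $M^0$ be the part of the trail before the first decision. By the conditions on Decide and Instantiate, no clause is unit or false under $M^0$. So $M^0$ contains $F$, $top$ and all instances of latches in $G$. By Lemma 6 it contains the body of every rule instance. By (H3) it contains $h_w$ for every started job $h_w$.

Consider a rule instance other than one of (7). At most one of its literals is undefined in $M^0$. For (18), this is because an emitted clause is either a unit clause or contains a started $h_w$, an input variable and one further variable. The instance is neither unit nor false, so it is true in $M^0$. Probes are true because of $top$.

Hence the false clause is an instance of (7), and both its $wait$ atoms are false. No clause contains a negative $wait$ literal, so both are decisions. But then the clause is unit under the literals that precede the later of the two decisions, which is impossible.

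Thus each round has at most one Propagate or Decide step for each atom. Every round except the last adds an instance, so the total number of steps is polynomial. ∎

If we count only instances, one might expect the class $\mathsf{NP}$. The correct class is $\mathsf P^{\mathsf{NP}}$, because the axioms can put questions to the SAT solver and read its answers.

**Theorem 4.** The following are equivalent for a theory $\mathcal T$ over a finite signature.

1. $\mathrm{Conj}(\mathcal T)\in\mathsf P^{\mathsf{NP}}$.
2. $\mathcal T$ has a trigger procedure for which every breadth-first derivation from a conjunction creates polynomially many instances.

*Proof.* Assume item 2. Consider the derivation that empties the trail after each Instantiate and always decides the first undefined atom. By Lemma 3, each $M_r$ is the lexicographically least model of $G_r$. With a SAT oracle, we can find this model or detect that there is none in polynomial time. There are polynomially many rounds, so item 1 follows.

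Now assume item 1. Let $D$ decide consistency in polynomial time using a 3SAT oracle, and let $D$ be clocked so that the time bound holds for all sequences of answers. We modify $D$ as follows. After each answer "yes" to an original query, it constructs a satisfying assignment by further queries and checks it. If the check fails, it accepts. With correct answers its decisions are unchanged. For arbitrary answers it now has this property:

$$(*)\quad\text{If } \alpha \text{ is consistent and } D \text{ rejects it, then some query answered ``no'' is satisfiable.}$$

Indeed, in a rejecting run every "yes" to an original query has been verified. If every "no" were correct too, the original machine would have received correct answers and would have accepted.

A *node* is a pair $(\alpha,b)$, where $b$ is a sequence of answers that $D$ can receive on $(\sigma,\alpha)$. Each node has its own fresh variables and its own job. The job of $(\alpha,\varepsilon)$ is the leaf $h_\alpha$. There are three cases, according to what $D$ does after the answers $b$.

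*$D$ asks a query $\varphi$.* The job uses a variable $y_l$ for each literal $l$ on the variables of $\varphi$, and two more variables $s$ and $v$. It outputs, in this order:

- $y_x\vee y_{\neg x}$ for each variable $x$ of $\varphi$;
- $\neg y_{l_1}\vee\neg y_{l_2}\vee\neg y_{l_3}\vee s$ for each clause $l_1\vee l_2\vee l_3$ of $\varphi$;
- $\neg s\vee y_l$ for each literal $l$;
- $\neg s\vee v$.

This is the saturation technique of Eiter and Gottlob [11]. Reading $y_l$ as "$l$ is false", we see that these clauses have a model with $s$ false exactly when $\varphi$ is satisfiable. Their only model with $s$ true makes every variable true. So in every minimal model, $v$ is true if and only if $\varphi$ is unsatisfiable. The job of the node $(\alpha,b\cdot\text{no})$ is $v$, and the job of $(\alpha,b\cdot\text{yes})$ is $\neg v$.

*$D$ accepts.* The job outputs nothing.

*$D$ rejects.* The job outputs a Tseitin encoding, on fresh variables, of the statement "the $a_i$ differ from $\alpha$, or one of the queries answered 'no' in $b$ is satisfied". Each such query gets its own copy of its variables.

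There are finitely many nodes, so (C1) holds. For (C2), let $\alpha$ be consistent. Use (H1), and make all the variables of query nodes true. The clauses of a rejecting node $(\alpha',b)$ can be satisfied either because $\alpha'\neq\alpha$ or by $(*)$.

For (C3), let $\beta$ give the values $\alpha$ to the $a_i$. By (H2), the job of $(\alpha,\varepsilon)$ is in $J$. The variables of a query node occur in no other list, so $\beta$ is minimal on them. By induction, $J$ contains the job of every node along the correct sequence of answers. If $\alpha$ were inconsistent, the last of these nodes would reject. Its clauses cannot be satisfied with the values $\alpha$, a contradiction.

Finally, consider a breadth-first derivation from a conjunction with assignment $\alpha$. By (H3), the only leaf that can be started is $h_\alpha$. A variable $v$ occurs only in the last clause of its list. So by Lemma 8(1), the whole list has been emitted by the time $v$ appears. By Lemma 8(2), $v$ then has the correct value in every round. Thus only the nodes along the correct sequence of answers are started.

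These nodes and the prefixes of $\alpha$ mention polynomially many variables. Hence polynomially many jobs are started, and each takes polynomial time. Lemma 8(4) gives the bound. ∎

We now turn to inputs with arbitrary Boolean structure.

**Theorem 5.** Let $\mathcal T$ be a theory over a finite signature with $\mathrm{Conj}(\mathcal T)\in\mathsf{NP}$. Then $\mathcal T$ has a trigger procedure for which every breadth-first derivation, from any input, creates polynomially many instances.

*Proof.* By the Cook–Levin construction, we can compute from $\sigma$ in polynomial time a set of clauses with at most three literals, such that $\alpha$ extends to a model of this set if and only if $\alpha$ is consistent. The root job outputs this set, and all other jobs output nothing. Conditions (C1)–(C3) are immediate, and polynomially many jobs can be started. Apply Theorem 1 and Lemma 8. ∎

A *theory solver* is a multitape Turing machine that takes $(\sigma,\alpha)$ and either reports that $\alpha$ is consistent or returns a *lemma*. A lemma is a clause over the $a_i$ that is false under $\alpha$ and true under every consistent assignment. Lazy SMT repeatedly picks an assignment that satisfies the input and the lemmas found so far, and passes it to the theory solver.

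Call a breadth-first derivation *steady* if $M_{r+1}$ keeps the values that $M_r$ gives to the atoms of $F$, whenever those values extend to a model of $G_{r+1}$. For example, by Lemma 3 a derivation is steady if it empties the trail in each round and decides atoms in a fixed order, with the atoms of $F$ first.

**Theorem 6.** For every theory solver for a theory $\mathcal T$ over a finite signature, there is a trigger procedure for $\mathcal T$ with the following property. In a steady breadth-first derivation from an input $F$ of size $m$, let $\alpha_1,\dots,\alpha_k$ be the successive assignments to the atoms of $F$, with consecutive repetitions removed. Then:

1. Every $\alpha_i$ with $i<k$ is inconsistent, and every $\alpha_i$ satisfies $F$ and the lemmas returned for $\alpha_1,\dots,\alpha_{i-1}$.
2. The derivation creates at most $(k+1)\,m^{O(1)}+O(t_1+\dots+t_k)$ instances, where $t_i$ is the running time of the theory solver on $\alpha_i$.

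*Proof.* The leaf $h_\alpha$ calls the theory solver. If it returns a lemma $l_1\vee\dots\vee l_c$, the leaf outputs the following list on fresh variables:

$$y_0,\qquad \neg y_0\vee l_1\vee y_1,\qquad\dots,\qquad\neg y_{c-1}\vee l_c\vee y_c,\qquad\neg y_c.$$

This list can be satisfied exactly when the lemma is true. Any proper initial segment is satisfied by making the $y_i$ true. Condition (C1) is clear, and (C2) and (C3) follow from (H1) and (H2).

By Lemma 8(3), an assignment extends to a model of $G_r$ exactly when it satisfies $F$ and the lemmas whose lists have been completely emitted.

We show by induction that when $\alpha_i$ first appears, these are precisely the lemmas for $\alpha_1,\dots,\alpha_{i-1}$. This holds for $i=1$, since nothing has been emitted. While $\alpha_i$ is current, (H3) shows that only the leaves for $\alpha_1,\dots,\alpha_i$ can have been started. The assignment $\alpha_i$ satisfies the earlier lemmas. By steadiness, it is therefore abandoned only when its own lemma has been completely emitted. This completes the induction and proves item 1.

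Each $\alpha_i$ accounts for $O(n)$ auxiliary variables, and hence for $O(n)$ jobs. These jobs take time polynomial in $m$, apart from the one call to the theory solver. Lemma 8(4) gives item 2. ∎

## 6 Related Work

Dross, Conchon, Kanig and Paskevich [10] propose axioms with triggers as a way to add decision procedures to a solver. The user proves completeness and termination for each axiom set. Ge, Garcia and Summers [12] give an operational model for such termination proofs. Moskal [16] and Amin, Leino and Rompf [2] use triggers as a programming language. These papers treat particular axiom sets or give proof methods. To our knowledge, the theories that admit such axioms had not been characterized, with or without complexity bounds.

Our solver model is due to Lynch and Miner [15]. Han and Lynch [14] study saturation combined with instantiation for equational theories, and Briefs and Weidenbach [6] give a general calculus for CDCL with instantiation.

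We do not use the completeness theorem of [15]. As printed in the arXiv version, it needs a stronger notion of valid selection. To see this, modify one of their examples to

$$\underline{\neg p(X)}\vee\neg q(X),\qquad p(X)\vee\underline{\neg q(X)},\qquad \neg p(X)\vee\underline{q(X)},\qquad \underline{p(X)}\vee q(X)\vee\underline{\neg r(X)},$$

where the selected literals are underlined and $q$ is larger than $p$. This selection is valid in their sense, and all resolvents are tautologies. The model $\{r(a)\}$ of the ground clause $r(a)$ triggers nothing, although the five clauses are unsatisfiable.

Local theories [3, 4, 13] restrict instantiation to a set of terms determined by the input. Givan and McAllester [13] show that local rule sets can define every polynomial-time predicate on terms. In that setting the input is a single term, so it already comes with an order. For us it is an unordered set of literals over free constants, and constructing one order is the main task.

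Finite axiomatizability with extra predicates goes back to Kleene and to Craig and Vaught [8], without any requirement of termination. The closest result to Theorem 2 is that of Bourgaux, Carral, Krötzsch, Rudolph and Thomazo [5]. They show that existential rules with a terminating standard chase capture the decidable queries closed under homomorphisms. They too build a tree of lists of input elements and run a Turing machine on its branches. Their tree has exponentially many branches. The election and its fallback in axioms (7)–(12) keep such a tree available for completeness, while a breadth-first derivation builds only one branch. This is what gives Theorems 3–6.

Using nondeterministic choice to build an order, and so to reach polynomial time, is known in database theory [1]. There the choice is a primitive of the language. Here it has to be obtained from classical clauses, and it has to survive backtracking. Generators are an abstract form of lazy clause generation [18].

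## 7 Conclusion

For a CDCL solver with negative decisions and literal triggers, a theory over a finite signature can be decided from finitely many axioms with auxiliary symbols exactly when its conjunctions are decidable. Under breadth-first instantiation, polynomial time on conjunctions corresponds exactly to $\mathsf P$, and polynomially many instances to $\mathsf P^{\mathsf{NP}}$. So in this model, a theory need not have a finite saturation for triggers to decide it efficiently.

Soundness and termination of our axioms do not depend on the sign of decisions, since Lemmas 4 and 5 do not use it. Completeness does depend on it, through Lemma 3. It also requires the solver to keep all instances and assign all their atoms. We prove the complexity bounds only for breadth-first derivations. It would be useful to know how much of this survives phase saving and relevancy filtering, and whether similar bounds can be reached with axioms that resemble the usual axioms of a theory.

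## References

1. S. Abiteboul, E. Simon and V. Vianu. Non-deterministic languages to express deterministic transformations. PODS 1990.
2. N. Amin, K. R. M. Leino and T. Rompf. Computing with an SMT solver. TAP 2014.
3. K. Bansal, A. Reynolds, T. King, C. Barrett and T. Wies. Deciding local theory extensions via E-matching. CAV 2015.
4. D. Basin and H. Ganzinger. Automated complexity analysis based on ordered resolution. *J. ACM* 48, 2001.
5. C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph and M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. KR 2021. arXiv:2107.07811.
6. Y. Briefs and C. Weidenbach. Extending SMT solving with non-ground clause learning. arXiv:2609.11509, 2026.
7. T. Castell, C. Cayrol, M. Cayrol and D. Le Berre. Using the Davis and Putnam procedure for an efficient computation of preferred models. ECAI 1996.
8. W. Craig and R. L. Vaught. Finite axiomatizability using additional predicates. *J. Symbolic Logic* 23, 1958.
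9. D. Detlefs, G. Nelson and J. B. Saxe. Simplify: a theorem prover for program checking. *J. ACM* 52, 2005.
10. C. Dross, S. Conchon, J. Kanig and A. Paskevich. Adding decision procedures to SMT solvers using axioms with triggers. *J. Automated Reasoning* 56, 2016.
11. T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Ann. Math. Artif. Intell.* 15, 1995.
12. R. Ge, R. Garcia and A. J. Summers. A formal model to prove instantiation termination for E-matching-based axiomatisations. IJCAR 2024. arXiv:2404.18007.
13. R. Givan and D. McAllester. Polynomial-time computation via local inference relations. *ACM Trans. Comput. Logic* 3, 2002.
14. K. Han and C. Lynch. Dynamic E-unification. arXiv:2606.10263, 2026.
15. C. Lynch and S. Miner. Complete trigger selection in satisfiability modulo first-order theories. SMT 2023. arXiv:2306.09436.
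16. M. Moskal. Programming with triggers. SMT 2009.
17. R. Nieuwenhuis, A. Oliveras and C. Tinelli. Solving SAT and SAT modulo theories. *J. ACM* 53, 2006.
18. O. Ohrimenko, P. J. Stuckey and M. Codish. Propagation via lazy clause generation. *Constraints* 14, 2009.
19. A. Reynolds, H. Barbosa and P. Fontaine. Revisiting enumerative instantiation. TACAS 2018.

## Appendix A: The Parser

The parser keeps a list $R$ of remaining atoms, a stack $K$ of terms, a table $V$ of terms that it has replaced by variables, and its reversed output $O$. A table entry with $i$ entries after it is the value of the variable $X_i$, which is written $1^i\#$. The constant $\dot f$ is the letter for the symbol $f$.

We write $q(t_1,\dots,t_k)$ for $q(\langle T,t_1,\dots,t_k\rangle)$, where $T$ is the original list. The first transition sets $T$ to $Y:L$, and the others pass it on unchanged. Below, $P$ ranges over the predicates of $\Sigma$, and $f$ ranges over its function symbols, including constants.

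$$\begin{array}{lcl}
parse(Y:L)&\to& next(Y:L,\ nil,\ nil,\ nil)\\
next(\hat P(Y_1,\dots,Y_k):R,\ nil,\ V,\ O)&\to& next(R,\ Y_1:\dots:Y_k:nil,\ V,\ \dot P:O)\\
next(R,\ Y:K,\ V,\ O)&\to& open(R,\ Y:K,\ V,\ O)\\
next(nil,\ nil,\ V,\ O)&\to& rev(O,\ nil)\\
open(R,\ f(Y_1,\dots,Y_k):K,\ V,\ O)&\to& next(R,\ Y_1:\dots:Y_k:K,\ V,\ \dot f:O)\\
leaf(R,\ K,\ V,\ O)&\to& find(R,\ K,\ V,\ O,\ V)\\
find(R,\ Y:K,\ V,\ O,\ Y:W)&\to& count(R,\ K,\ V,\ O,\ W)\\
find(R,\ Y:K,\ V,\ O,\ nil)&\to& count(R,\ K,\ Y:V,\ O,\ V)\\
skip(R,\ K,\ V,\ O,\ Y:W)&\to& find(R,\ K,\ V,\ O,\ W)\\
count(R,\ K,\ V,\ O,\ Y:W)&\to& count(R,\ K,\ V,\ 1:O,\ W)\\
count(R,\ K,\ V,\ O,\ nil)&\to& next(R,\ K,\ V,\ \#:O)\\
rev(Y:O,\ O')&\to& rev(O,\ Y:O')\\
rev(nil,\ O')&\to& env(\langle T,O'\rangle)
\end{array}$$

The states $parse$ and $env$ have exactly the arguments shown. The default of $open$ is $leaf$, and the default of $find$ is $skip$. There are no other defaults.

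*Proof of Lemma 1.* Between two visits to $next$, the parser consumes at least one symbol occurrence from the atoms in $R$ or the terms in $K$. The loops through $find$, $count$ and $rev$ each shorten a list. Every configuration has at most two successors. This proves item 1.

A run reaches $env$ only if it consumes all of $\ell$, so $\ell$ must be a nonempty list of atom codes. The run traverses these atoms in prefix order. At each subterm it either writes the head symbol, which belongs to $\Sigma$, and continues with the arguments, or it writes a variable and skips the subterm. In the second case, the table entry of that variable is the skipped subterm: either the repeated $Y$ in $find$ has matched, or the entry has just been created. New entries are added at the front, so the indices of older entries do not change. Thus the output is a shape, and the table defines the substitution $\theta$. This proves item 2.

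In the exact run on the atoms of an input, the skipped subterms are precisely the free constants. A table entry is created only if no existing entry matches, so the entries are distinct. There are $O(m)$ visits to $next$, with $O(m)$ steps between consecutive visits, and the final reversal takes $O(m^2)$ steps. This proves item 3. ∎
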